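# Rough $\mathcal{EL}$ Ontologies with Indiscernibility Defined by Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rough description logics approximate concepts by means of an equivalence relation that is meant to connect the objects which observation cannot tell apart. Their semantics, however, admits any equivalence relation. We ask what happens to rough $\mathcal{EL}$ when the relation must be bisimilarity with respect to a fixed finite set $\Sigma$ of observable concept and role names.

We answer this question for every $\Sigma$ that contains a role name. Subsumption becomes co2NExpTime-complete. So does answering conjunctive queries that use the relation only through approximations, and its data complexity is coNP-complete. The upper bounds rest on a finite model property and also hold for rough $\mathcal{ALCH}$. If queries may use the relation as a binary atom, query answering is undecidable, even for a fixed TBox and a fixed query. For $\Sigma$ without role names, it remains decidable.

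## 1 Introduction

A description logic (DL) knowledge base (KB) combines a TBox of general axioms with an ABox of facts. Rough DLs add the two approximations of rough set theory (Pawlak 1982). An *indiscernibility relation* $\rho$ splits the domain into *granules*. The concept $\overline C$ collects the granules that meet $C$, and $\underline C$ collects those contained in $C$.

These constructors are regarded as inexpensive. In expressive DLs they can be translated away (Schlobach, Klein, and Peelen 2007). For the lightweight logic $\mathcal{ELH}^\rho_\bot$, Peñaloza and Zou (2013) present a polynomial-time subsumption procedure. Peñaloza, Thost, and Turhan (2018) extend to this logic the combined approach to answering conjunctive queries (CQs) of Lutz, Toman, and Wolter (2009). Even with several relations, reasoning in rough $\mathcal{SHI}(\mathsf{Self})$ stays in exponential time (Peñaloza and Turhan 2024).

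In these results $\rho$ is an arbitrary equivalence relation. The motivating examples say more: patients are indiscernible *by their symptoms*, and drugs *by their active agents*. Yet a model may put a patient with a fever and a patient without symptoms into one granule, and it may separate two patients with identical symptoms. This raises a question. *What does reasoning in rough $\mathcal{EL}$ cost if two objects are indiscernible exactly when the observable vocabulary does not distinguish them?*

There is an established way to make this precise. Fanizzi et al. (2008) derive indiscernibility from a finite set of concepts. For a whole vocabulary $\Sigma$ that includes roles, the corresponding notion is $\Sigma$-bisimilarity (Nguyen and Szałas 2013; Divroodi and Nguyen 2015). That work computes bisimilarity in one given interpretation, mainly for concept learning. In a KB the dependency is circular: the model determines the granules, and axioms about the granules constrain the model.

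To our knowledge, entailment under this semantics has not been studied. The closest results concern two modal logics. Grossi, Lorini, and Schwarzentruber (2013) quantify over the states that agree on given propositional atoms. Their logic has no roles and is NExpTime-complete. Burrieza, Soler-Toscano, and Yuste-Ginel (2025) quantify along a given bisimulation between two models and obtain PSpace-completeness. Their bisimulation need not be the largest one, so states that look alike are never forced to be related.

For every fixed $\Sigma$ that contains a role name, we obtain the following for $\mathcal{ELH}^\rho_\bot$.

| Problem | Complexity |
|---|---|
| Subsumption | co2NExpTime-complete |
| CQs without $\rho$-atoms, combined complexity | co2NExpTime-complete |
| CQs without $\rho$-atoms, data complexity | coNP-complete |
| Arbitrary CQs | undecidable, even for a fixed TBox and query |

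The main difficulty lies in the upper bounds. The models do not form a first-order definable class, and the usual ways of shrinking a model can make unrelated elements bisimilar. A related difficulty is known from set constraints over finite trees (Charatonik and Pacholski 2010). We overcome it by showing that every bisimulation-minimal graph with $n$ colours can be imitated by a minimal graph of size polynomial in $n$.

Section 2 defines the semantics. Section 3 presents the results and the ideas behind them, and Section 4 compares the setting with classical DLs. Appendices A, B, and C give the full proofs for Sections 3.2, 3.3, and 3.4.

## 2 Preliminaries

**Syntax.** The concepts of $\mathcal{ELH}^\rho_\bot$ are given by
$$C::=A\mid\top\mid\bot\mid C\sqcap C\mid\exists r.C\mid\overline C\mid\underline C,$$
where $A$ is a concept name and $r$ a role name. The logic $\mathcal{ALCH}^\rho$ adds negation, and with it $\sqcup$, $\to$, and $\forall r.C$. There we read $\underline C$ as $\neg\overline{\neg C}$.

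A TBox $\mathcal T$ is a finite set of concept inclusions $C\sqsubseteq D$ and role inclusions (RIs) $r\sqsubseteq s$. We write $\sqsubseteq^*$ for the reflexive and transitive closure of the RIs. An ABox $\mathcal A$ is a finite set of assertions $A(a)$, $r(a,b)$, and $\rho(a,b)$, and $\mathsf{Ind}(\mathcal A)$ is the set of its individual names. A KB is a pair $\mathcal K=(\mathcal T,\mathcal A)$.

**Semantics.** Interpretations $\mathcal I$ and models are defined as usual. The names in $\mathsf{Ind}(\mathcal A)$ denote distinct elements, and $\rho^{\mathcal I}$ is an equivalence relation whose classes $[d]$ are the *granules*. We set
$$\overline C^{\mathcal I}=\{d\mid[d]\cap C^{\mathcal I}\ne\emptyset\},\qquad \underline C^{\mathcal I}=\{d\mid[d]\subseteq C^{\mathcal I}\}.$$

Fix a finite set $\Sigma$ of concept and role names. A *graph* gives each node a *label*, which is a set of concept names from $\Sigma$. It gives each pair of nodes a set $R(x,y)$ of role names from $\Sigma$. The node $y$ is an *$r$-successor* of $x$ if $r\in R(x,y)$, and a *successor* if $R(x,y)\neq\emptyset$. A set of nodes is *closed* if it contains all successors of its members. Every interpretation is a graph once the names outside $\Sigma$ are forgotten.

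A *bisimulation* is a relation $Z$ with the following property. If $xZy$, then $x$ and $y$ have the same label and, for each $r\in\Sigma$, every $r$-successor of either is matched via $Z$ by an $r$-successor of the other. *Bisimilarity* $\sim$ is the largest bisimulation. A graph is *minimal* if $\sim$ is the identity on it. Nodes of different graphs are compared in the disjoint union.

We write $x\sim_0y$ if the labels agree. We write $x\sim_{d+1}y$ if the labels agree and, for each $r\in\Sigma$, the $r$-successors of $x$ and of $y$ meet the same $\sim_d$-classes. Then ${\sim}\subseteq{\sim_{d+1}}\subseteq{\sim_d}$. If $\sim_d$ and $\sim_{d+1}$ coincide on a closed set, they equal $\sim$ there.

**Definition 1.** A *$\Sigma$-model* of $\mathcal K$ is a model $\mathcal I$ of $\mathcal K$ in which $\rho^{\mathcal I}$ is bisimilarity.

In a finite $\Sigma$-model, two elements are thus indiscernible iff they satisfy the same $\mathcal{ALC}$ concepts over $\Sigma$. From now on, consistency and subsumption refer to $\Sigma$-models, finite or infinite.

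**Query Answering.** A CQ $\Phi(\vec x)$ is an existentially quantified conjunction of atoms $C(t)$, $r(t,u)$, and $\rho(t,u)$. The terms $t,u$ are variables or names from $\mathsf{Ind}(\mathcal A)$. A tuple $\vec a$ is a *certain answer* if $\Phi(\vec a)$ holds in all $\Sigma$-models of $\mathcal K$, and *CQ answering* is the problem of deciding this. By substituting $\vec a$, we may assume that $\Phi$ has no free variables.

A CQ is *$\rho$-free* if it has no atom $\rho(t,u)$. Its concept atoms may still contain approximations. For data complexity, $\mathcal T$ and $\Phi$ are fixed.

## 3 Reasoning over $\Sigma$-Models

### 3.1 Simulation of Negation

The new semantics allows reasoning by cases.

**Example 2.** Let $\Sigma=\{\mathsf{hasSymptom}\}$ and $\mathcal A=\{\mathsf{Carrier}(a),\mathsf{Patient}(b)\}$. Let $\mathcal T$ consist of
$$\mathsf{Carrier}\sqcap\exists\mathsf{hasSymptom}.\top\sqsubseteq\bot,\qquad\overline{\mathsf{Carrier}}\sqsubseteq\mathsf{Test},\qquad\exists\mathsf{hasSymptom}.\top\sqsubseteq\mathsf{Test}.$$
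Either $b$ has a symptom, or $b$ is indiscernible from the symptom-free carrier $a$. Hence $\mathsf{Test}(b)$ holds in every $\Sigma$-model. It does not follow when $\rho$ is arbitrary.

Call an element *blank* if it has an empty label and no successor via $\Sigma$. The distinction between blank and other elements suffices to express negation.

**Lemma 3.** *Let $\Sigma\neq\emptyset$. From an $\mathcal{ALCH}^\rho$ TBox $\mathcal T$ one can compute in polynomial time an $\mathcal{ELH}^\rho_\bot$ TBox $\mathcal T'$, without lower approximations or new RIs, such that:*

1. *every $\Sigma$-model of $\mathcal T'$ is a model of $\mathcal T$;*
2. *every $\Sigma$-model of $\mathcal T$ with a blank and a non-blank element becomes a $\Sigma$-model of $\mathcal T'$ by interpreting fresh names.*

*Proof.* For $\sigma\in\Sigma$, let $O_\sigma$ be $\sigma$ if it is a concept name and $\exists\sigma.\top$ otherwise. All fresh names are taken outside $\Sigma$. Add $\top\sqsubseteq\exists s.B$ and $B\sqcap O_\sigma\sqsubseteq\bot$ for all $\sigma\in\Sigma$. The blank elements form one granule, so $\overline B$ is exactly the set of blank elements.

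Now replace each subconcept $\neg C$, innermost first, by a fresh name $N_C$, and add
$$C\sqcap N_C\sqsubseteq\bot,\quad\top\sqsubseteq\exists s_C.\top,\quad\exists s_C.\overline B\sqsubseteq C,\quad\exists s_C.O_\sigma\sqsubseteq N_C\ \ (\sigma\in\Sigma).$$
These axioms make $N_C$ the complement of $C$, which gives (1). For (2), interpret $B$ by the blank elements, $s$ by the total relation, and $N_C$ by the complement of $C$. Let $s_C$ lead from $C$ to a blank element and from $N_C$ to a non-blank one. ∎

### 3.2 Small Models

We colour each granule by the set of types that it realizes. Such sets of types are familiar from two-dimensional DLs (Artale, Lutz, and Toman 2007) and from interpolant existence (Artale et al. 2023). Here, however, we cannot merge granules of equal colour. Suppose that two granules of different colours are distinguished only by the lengths of two long, uniformly coloured paths. Merging makes them bisimilar, and the approximations change.

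The next lemma shrinks a graph while keeping all its nodes distinguishable.

**Lemma 4.** *Let $G$ be a minimal graph, possibly infinite. Let $c$ map its nodes onto $n$ colours so that the colour determines the label. Let $R(q,q')$ be the union of all $R(g,g')$ with $c(g)=q$ and $c(g')=q'$.*

*Then there is a minimal graph $H$ of size polynomial in $n$, with the same colours and the same label for each colour, such that:*

- **(H1)** *each $R(h,h')$ is a union of sets $R(g,g')$ with $c(g)=c(h)$ and $c(g')=c(h')$;*
- **(H2)** *for each $h\in H$ there is a $g\in G$ of the same colour such that, for every successor $g'$ of $g$, some $h'\in H$ has $c(h')=c(g')$ and $R(g,g')\subseteq R(h,h')$;*
- **(H3)** *$H$ has a node $v_q$ of each colour $q$, such that $R(q,q')\subseteq R(v_q,v_{q'})$ whenever $q$ and $q'$ each colour only one node of $G$.*

The idea is to keep the part of $G$ from which only rare colours are reachable. Every other colour leads to a colour with many distinguishable nodes. Subsets of these nodes provide exponentially many tags, whereas the structure that keeps them distinguishable has polynomial size. There are therefore enough tags to distinguish the nodes of that structure as well.

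Let $\Gamma$ be a finite set of concepts. The *type* of an element is the set of concepts from $\Gamma$ that it satisfies.

**Theorem 5.** *Let $\mathcal K$ be an $\mathcal{ALCH}^\rho$ KB. Let $\Gamma$ be closed under subconcepts and contain the concepts of $\mathcal K$ and the concept names of $\Sigma$. For every $\Sigma$-model $\mathcal I$ of $\mathcal K$ there is a $\Sigma$-model $\mathcal J$ of $\mathcal K$ with*
$$\big(2^{2^{|\Gamma|}}+|\mathsf{Ind}(\mathcal A)|\big)^{O(1)}$$
*elements that realizes the same types as $\mathcal I$ and gives each individual the same type.*

Unravelling preserves bisimilarity, so $\rho$-free queries need only be evaluated in forest-shaped models. This yields the upper bounds.

**Theorem 6.** *For every $\Sigma$, subsumption and $\rho$-free CQ answering in $\mathcal{ALCH}^\rho$ are in co2NExpTime. The latter is in coNP in data complexity.*

### 3.3 Matching Lower Bounds

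**Theorem 7.** *Let $\Sigma$ contain a role name. Then subsumption and $\rho$-free CQ answering in $\mathcal{ELH}^\rho_\bot$ are co2NExpTime-hard, and the latter is coNP-hard in data complexity. Subsumption is co2NExpTime-hard even without $\bot$, RIs, and lower approximations.*

An element can display a number with exponentially many bits, by having one successor for each bit that is set. All elements that display the same number lie in one granule, so the granule can serve as a position in a doubly exponential grid. Neighbouring positions are compared by a further granule, in which each element checks one bit. As in two-dimensional DLs, the elements of a granule thus share the work on a long counter. The additional power comes from the fact that equal numbers *must* denote the same position.

### 3.4 Queries with Indiscernibility Atoms

The query language of Peñaloza, Thost, and Turhan (2018) also has atoms $\rho(t,u)$. Two such atoms suffice for undecidability.

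**Theorem 8.** *Let $\Sigma$ contain a role name. There are an $\mathcal{ELH}^\rho_\bot$ TBox $\mathcal T$ and a CQ $\Phi$ with two $\rho$-atoms for which it is undecidable, given an ABox $\mathcal A$, whether $\Phi$ holds in all $\Sigma$-models of $(\mathcal T,\mathcal A)$.*

Suppose that $y$ has a marked successor $v$. Every $x$ indiscernible from $y$ then has a successor indiscernible from $v$, and the TBox can label that successor $\mathsf{Yes}$ or $\mathsf{No}$. So each pair $(x,y)$ in a granule carries a truth value, and a CQ can test for either value. We use the query to forbid grid cells that fail to close. This use of a query is known from DLs with role negation or role covers (Rosati 2007; Baader, Bednarczyk, and Rudolph 2020). Here indiscernibility replaces those constructors.

In particular, for this TBox and query, no computable finite materialization of the ABox followed by a database query returns the certain answers.

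## 4 Relation to Classical DLs

Suppose that $\Sigma$ has only concept names, as in Pawlak's attribute tables. For $X\subseteq\Sigma$, let $O_X$ be the Boolean concept stating that the label is $X$. Then $\rho(t,u)$ is equivalent to $\bigvee_X(O_X(t)\wedge O_X(u))$, which is the reduction used by Grossi, Lorini, and Schwarzentruber (2013). Every CQ is hence equivalent to a finite union of $\rho$-free CQs. The procedure for Theorem 6 also handles such unions (Appendix A). Together with Theorem 8, this gives a dichotomy.

**Corollary 9.** *CQ answering over the $\Sigma$-models of $\mathcal{ELH}^\rho_\bot$ KBs is decidable iff $\Sigma$ contains no role name.*

Once a role is observable, no translation into first-order logic preserves the models, even with auxiliary symbols. Let $\Sigma=\{r\}$ and consider
$$\overline A\sqsubseteq A,\qquad A\sqsubseteq\forall r.\neg A,\qquad\neg A\sqsubseteq\forall r.A.$$
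In a $\Sigma$-model, every element reaches a blank element. Otherwise it would be bisimilar to its successors, which disagree with it on $A$. On the other hand, every finite $r$-path carries a $\Sigma$-model. By compactness, a first-order theory admitting all these paths also has a model with an element that reaches no blank element. Lemma 3 transfers the example to rough $\mathcal{EL}$.

## 5 Conclusions

The low complexity of rough $\mathcal{EL}$ depends on leaving indiscernibility unconstrained. If it is bisimilarity for a vocabulary with at least one role, subsumption and $\rho$-free CQ answering are co2NExpTime-complete, and general CQ answering is undecidable. Every $\Sigma$-model is a model in the original sense, so reasoning under the original semantics remains sound, though incomplete.

Our results concern forward bisimilarity without counting. We leave open what happens when observations can count successors or follow inverse roles, and when indiscernibility is mutual simulation.

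## A Proofs for Section 3.2

### Proof of Lemma 4

Set
$$m=(4n+1)\ell,\qquad b=3n^3m^2,\qquad k=(b+1)(2b+3),$$
where $\ell$ is the least positive integer with $2^\ell>n(k+m)$. The right-hand side is polynomial in $n$ and $\ell$, so $\ell=O(\log(n+1))$.

We build a skeleton $S$ with at most $b$ nodes, and obtain $H$ by copying some of its nodes $k$ times. Thus $|H|\le bk$, which is polynomial in $n$.

**Step 1: the part that is kept.** Let $F$ be a maximal closed subset of $G$ with at most $m$ nodes of each colour. Write $q\Rightarrow q'$ if $R(q,q')\neq\emptyset$. A colour $q$ is

- *full* if $F$ has $m$ nodes of colour $q$;
- *large* if some colour reachable from $q$ in zero or more $\Rightarrow$-steps has at least $m$ nodes in $G$;
- *flexible* if $q\Rightarrow q'$ for some large $q'$.

Flexible colours are large. The nodes whose colour is not large form a closed set, and each such colour has fewer than $m$ nodes. By maximality, these nodes lie in $F$. Maximality also gives the following fact.

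> $(*)$ If $g\notin F$ and $c(g)$ is not full, then $g$ has a successor outside $F$. Hence $c(g)$ is flexible.

In particular, every colour $q$ that is not flexible occurs in $F$. For such $q$, choose $v_q\in F$ of colour $q$.

The skeleton contains $F$ with its edges. For each flexible $q$, it also contains a fresh node $v_q$ of colour $q$, with $R(v_q,v_{q'})=R(q,q')$ for all $q'$. Nodes of $S$ outside $F$ are called *new*.

**Step 2: sources of tags.** A *source* $(p,d,W)$ consists of a colour $p$, a depth $d$, and a set $W$ of $m$ nodes of $G$ that have colour $p$ and are pairwise not $\sim_d$-related. Each $w\in W$ is represented by a node $\hat w\in S$ of colour $p$.

For each large $q$ we construct a source whose colour lies in the set $P$ of colours reachable from $q$ in zero or more steps.

If $P$ contains a full colour $p$, let $W$ be its nodes in $F$, and put $d=nm$ and $\hat w=w$. This is a source, because $F$ is closed and minimal and has at most $nm$ nodes.

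Otherwise, let $G_P$ be the closed set of nodes with colours in $P$. Let $d$ be least such that some colour $p\in P$ has a set $W$ of $m$ nodes that are pairwise not $\sim_d$-related.

To see that $d$ exists, consider a depth $j$ at which there is no such set. Then $G_P$ realizes fewer than $nm$ pairs of a colour and a $\sim_j$-class. Moreover, $\sim_{j+1}$ strictly refines $\sim_j$ on $G_P$. Otherwise $\sim_j$ would be the identity there, and $q$ would not be large. Hence $d$ exists, and $1\le d\le nm$.

For $1\le j<d$, let $X_j\subseteq G_P\setminus F$ contain one representative of each pair of a colour and a $\sim_j$-class realized in $G_P\setminus F$. Let $X_d=W\setminus F$. For $1\le j\le d$ and $g\in X_j$, add to $S$ a fresh node $\langle g,j\rangle$ of colour $c(g)$. For $g'\in G_P$ and $j<d$, put
$$f_j(g')=\begin{cases}g'&\text{if }g'\in F,\\ v_{c(g')}&\text{if }g'\notin F\text{ and }j=0,\\ \langle g'',j\rangle&\text{otherwise, where }g''\in X_j\text{ represents }g'.\end{cases}$$
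Let $R(\langle g,j\rangle,y)$ be the union of all $R(g,g')$ with $f_{j-1}(g')=y$. Put $\hat w=w$ for $w\in W\cap F$, and $\hat w=\langle w,d\rangle$ for the other $w\in W$.

This completes $S$. It has at most $nm+n+n(nm)^2\le b$ nodes.

**Step 3: the graph $H$.** A new node $v_q$ is a *gate* if $q\Rightarrow p$ for the colour $p$ of some source. We fix one such source for each gate.

Every new node reaches a gate along a path of new nodes. Indeed, no colour in $P$ is full when the nodes $\langle g,j\rangle$ are created. By $(*)$, the node $g$ has a successor $g'\notin F$, and $c(g')$ is flexible. So $f_{j-1}(g')$ is new, and by descending we reach a new node $v_{q_0}$. Since $q_0$ is flexible, there is a path $q_0\Rightarrow\dots\Rightarrow q_i$ with $i\ge1$ that ends in the colour of a source. All its colours are large, so $q_0,\dots,q_{i-1}$ are flexible and $v_{q_{i-1}}$ is a gate.

For each new node $x$ that is not a gate, fix a new successor $x^+$ on a shortest such path.

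The graph $H$ consists of $F$ and of copies $(x,1),\dots,(x,k)$ of each new node $x$. We identify $(x,1)$ with $x$. Each copy has the colour of $x$ and all the edges that $x$ has in $S$. It also receives *extra edges*, determined by a set $U_{x,i}$ chosen below.

- If $x=v_q$ is a gate with source $(p,d,W)$, then $U_{x,i}\subseteq W$. We connect $(x,i)$ to $\hat w$ by the roles $R(q,p)$, for each $w\in U_{x,i}$.
- Otherwise $U_{x,i}\subseteq\{1,\dots,k\}$. We connect $(x,i)$ to $(x^+,i')$ by the roles that connect $x$ to $x^+$ in $S$, for each $i'\in U_{x,i}$.

Condition (H1) holds by construction. In (H2), take the node itself for a node of $F$, any node of colour $q$ for a copy of $v_q$, and $g$ for a copy of $\langle g,j\rangle$. Condition (H3) is immediate for flexible $q$. If $q$ is not flexible and $q\Rightarrow q'$, then $q'$ is not flexible either. In the situation of (H3), $v_q$ and $v_{q'}$ are then the unique nodes of their colours in $G$, and their edges are kept.

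Whatever sets $U_{x,i}$ we choose, every copy of $\langle g,j\rangle$ is $\sim_j$-related to $g$. This follows by induction on $j$. Nodes of $F$ are bisimilar to their originals, $v_{c(g')}\sim_0g'$, and the extra edges of a copy of $\langle g,j\rangle$ only duplicate an existing edge towards other copies of its target. Consequently,
$$\hat w\sim_dw\quad\text{for every source }(p,d,W)\text{ and every }w\in W.\tag{1}$$

It remains to choose the sets so that $H$ is minimal.

**Step 4: separating the copies of gates.** For $Y\subseteq G$, let $[Y]_d$ be the set of $\sim_d$-classes that meet $Y$. We treat the at most $nk$ copies of gates in order of non-increasing source depth.

Let the current copy $u$ have source $(p,d,W)$. Split $W$ into $\ell$ groups of size $4n+1$, and call the $2^\ell$ unions of groups *candidates*. Choose a candidate $U$ such that
$$\big|[U]_d\mathbin{\triangle}[Y]_d\big|>2n\tag{2}$$
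whenever $Y$ is a previously chosen candidate or the successor set of a node of $F$. Distinct candidates differ in at least $4n+1$ classes, so each $Y$ excludes at most one of them. There are at most $nk+nm<2^\ell$ sets $Y$, so a choice is possible.

The successors of $u$ are the nodes $\hat w$ with $w\in U$ and at most $n$ others. By (1), they meet the classes in $[U]_d$ and at most $n$ further classes. The same holds, with $Y$ in place of $U$, for an earlier copy of a gate, since its source has depth at least $d$. It also holds for a node of $F$ with successor set $Y$.

The successors of bisimilar nodes meet the same $\sim_d$-classes. By (2), $u$ is therefore bisimilar to none of these nodes. Thus the nodes of $F$ and the copies of gates are pairwise non-bisimilar, regardless of the remaining choices.

**Step 5: separating the other nodes.** Give the new nodes $x$ that are not gates distinct numbers $t(x)\in\{2,\dots,b+1\}$. Split $\{1,\dots,k\}$ into $2b+3$ groups of size $b+1$. Let $U_{x,1},\dots,U_{x,k}$ be distinct unions of $t(x)$ groups. These exist because
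$$\binom{2b+3}{t(x)}\ge\binom{2b+3}{2}=k.$$

We show by induction on the distance to a gate that the copies of each new node $x$ are pairwise non-bisimilar. Step 4 is the base case. For $i\neq i'$, some group is contained in $U_{x,i}$ and disjoint from $U_{x,i'}$. By the induction hypothesis for $x^+$, it gives $b+1$ pairwise non-bisimilar successors of $(x,i)$, none of which is bisimilar to the target of an extra edge of $(x,i')$. Since $(x,i')$ has at most $b$ other successors, $(x,i)\not\sim(x,i')$.

Finally, count the bisimilarity classes met by the successors of a node. For a copy of a non-gate $x$, the count lies between $t(x)(b+1)$ and $t(x)(b+1)+b$. These intervals are pairwise disjoint and lie above $b$. For nodes of $F$ and copies of gates, the count is at most $b$, since all their successors lie in $S$. Bisimilar nodes have equal counts, so $H$ is minimal. ∎

### Proof of Theorem 5

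Let $G$ be the quotient of the graph of $\mathcal I$ by $\rho^{\mathcal I}$. The map $d\mapsto[d]$ is a bisimulation. Hence $G$ is minimal, and if $r\in R(g,g')$, then *every* element of $g$ has an $r$-successor in $g'$.

Colour each granule by the set of types realized in it, together with the set of individuals that it contains. There are at most $2^{2^{|\Gamma|}}+|\mathsf{Ind}(\mathcal A)|$ colours. Let $H$ be given by Lemma 4.

Each element $e$ of $\mathcal J$ has a location $\mathsf{loc}(e)\in H$ and an assigned type $\mathsf{tp}(e)$. There is an element $(h,t)$ for each $h\in H$ and each type $t$ in the colour of $h$. In addition, each individual $a$ is an element, with its type from $\mathcal I$ and location $v_q$, where $q$ is the colour of $[a^{\mathcal I}]$. The size bound follows.

Let $A^{\mathcal J}=\{e\mid A\in\mathsf{tp}(e)\}$, and let $\rho^{\mathcal J}$ relate the elements with equal locations. Put $(e,e')\in s^{\mathcal J}$ iff the following hold for every $r$ with $s\sqsubseteq^*r$:

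- **(a)** if $\exists r.C\in\Gamma$ and $C\in\mathsf{tp}(e')$, then $\exists r.C\in\mathsf{tp}(e)$;
- **(b)** if $r\in\Sigma$, then $r\in R(\mathsf{loc}(e),\mathsf{loc}(e'))$.

The RIs hold by definition. Note that (a) holds whenever $e$ and $e'$ have the types of the ends of an $s$-edge in $\mathcal I$.

*The relation $\rho^{\mathcal J}$ is bisimilarity.* Since $H$ is minimal, it suffices to show that $\mathsf{loc}$ is a bisimulation. It preserves labels, and it preserves edges by (b). Conversely, let $\mathsf{loc}(e)=h$ and $r\in R(h,h')$. By (H1), $r\in R(g,g')\subseteq R(h,h')$ for some granules $g,g'$ with the colours of $h,h'$. Choose $d\in g$ of type $\mathsf{tp}(e)$ and an $r$-successor $d'\in g'$, of type $t'$ say. All superroles of $r$ in $\Sigma$ belong to $R(g,g')$. So $(h',t')$ is an $r$-successor of $e$.

*For $C\in\Gamma$, we have $e\in C^{\mathcal J}$ iff $C\in\mathsf{tp}(e)$.* We use induction on $C$. Names and Boolean operators are immediate. The case $\overline D$ holds because the types assigned in a granule of $\mathcal J$ are exactly the types of some granule of $\mathcal I$.

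For $\exists s.D$, the direction from left to right follows from (a). Conversely, let $\exists s.D\in\mathsf{tp}(e)$, and let $g$ be given by (H2) for $\mathsf{loc}(e)$. Choose $d\in g$ of type $\mathsf{tp}(e)$ and $d'\in D^{\mathcal I}$ with $(d,d')\in s^{\mathcal I}$. Let $t'$ be the type of $d'$. If $s\sqsubseteq^*r$ for some $r\in\Sigma$, then $[d']$ is a successor of $g$, and we take $h'$ from (H2). Otherwise (b) is vacuous, and we take any $h'$ with the colour of $[d']$. In both cases $(e,(h',t'))\in s^{\mathcal J}$, and $(h',t')\in D^{\mathcal J}$ by induction.

It follows that $\mathcal J$ satisfies the concept inclusions and concept assertions. It realizes the same types as $\mathcal I$, because every colour occurs in $H$. Individuals related by $\rho$ have the same location. The colour of a granule that contains an individual occurs only once in $G$, so (H3) yields (b) for every role assertion. ∎

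### Proof of Theorem 6

Bisimilarity in a finite interpretation is computable in polynomial time, so the property of being a $\Sigma$-model can be checked in polynomial time. A failed subsumption $C\sqsubseteq D$ is witnessed by a realized type once $C,D\in\Gamma$. Its bound therefore follows from Theorem 5. For queries we adapt fork elimination (Lutz 2008).

*Unravelling.* Let $\mathcal I$ be a $\Sigma$-model. The elements of $\mathcal I^u$ are all sequences $d_0r_1d_1\cdots r_jd_j$ with $j\geq0$, $d_0$ arbitrary, and $(d_{i-1},d_i)\in r_i^{\mathcal I}$. An individual $a$ denotes the sequence $a^{\mathcal I}$, and all other sequences are *unnamed*. Concept names and $\rho$ are interpreted according to last elements. The role $s$ consists of the pairs $(p,prd)$ with $r\sqsubseteq^*s$, and of the pairs $(a^{\mathcal I},b^{\mathcal I})$ with $r(a,b)\in\mathcal A$ and $r\sqsubseteq^*s$.

The map to last elements is a surjective homomorphism and a bisimulation for all names. Hence $\mathcal I^u$ is a $\Sigma$-model, and each sequence satisfies the same concepts as its last element. Moreover, $\mathcal I\not\models\Phi$ implies $\mathcal I^u\not\models\Phi$. In $\mathcal I^u$, an unnamed element has at most one role predecessor, and its role successors are unnamed.

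*Matches in $\mathcal I^u$.* Let $\approx$ be the least equivalence relation on the terms of $\Phi$ such that $r(t,u),r'(t',u')\in\Phi$ and $u\approx u'$ imply $t\approx t'$. For any match in $\mathcal I^u$, the relation "the images are equal or both named" is an equivalence with this closure property. So a match that sends a term to an unnamed element sends its whole class there.

The role atoms induce a directed graph on the classes, in which each class has at most one predecessor. Call a class *free* if neither a cycle nor a class containing an individual name is reachable from it. For free $\eta$, define recursively:

- $C_\eta$ is the conjunction of all $C$ with $C(t)\in\Phi$ and $t\in\eta$, and of all $D_{\eta'}$ for successors $\eta'$ of $\eta$;
- if $\eta$ has a predecessor, $D_\eta$ is the disjunction of $\exists r.C_\eta$ over those $r$ with $r\sqsubseteq^*s$ for every atom $s(t,u)\in\Phi$ with $u\in\eta$.

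These concepts have polynomially many subconcepts in total, and we include them in $\Gamma$.

Now $\mathcal I^u\models\Phi$ iff there are a successor-closed set $U$ of free classes and a map $\pi$ from the remaining terms to individuals, fixing individual names, such that:

1. the atoms that contain only remaining terms hold in $\mathcal I^u$ under $\pi$;
2. if $\eta\in U$ has its predecessor outside $U$, then $\pi$ sends all terms with a role atom into $\eta$ to a single individual, which satisfies $D_\eta$;
3. if $\eta\in U$ has no predecessor, then $C_\eta$ has an instance.

Indeed, given a match, let $U$ consist of the classes sent to unnamed elements. It is successor-closed. Its classes are free, because sequences get longer along edges that leave unnamed elements. By induction from the leaves, the image of each $\eta\in U$ satisfies $C_\eta$, and its unique predecessor satisfies $D_\eta$ whenever $\eta$ has a predecessor. Conversely, given $U$ and $\pi$, choose witnesses for the concepts in (2) and (3) from the top down. This extends $\pi$ to a match.

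*The procedure.* The criterion depends only on $\mathcal K$, the types of the individuals, and the set of realized types. By Theorem 5, $\Phi$ fails in some $\Sigma$-model iff the criterion fails for some $\Sigma$-model $\mathcal J$ within the size bound. In the latter case, $\mathcal J^u$ is a countermodel.

We guess $\mathcal J$ and test all pairs $(U,\pi)$, of which there are at most $(|\mathsf{Ind}(\mathcal A)|+2)^{O(|\Phi|)}$. This takes doubly exponential time. Assertions of concept names that occur in none of $\mathcal T$, $\Phi$, and $\Sigma$ can be dropped. So for fixed $\mathcal T$ and $\Phi$, the size of $\Gamma$ is bounded and the time is polynomial.

For a finite union of queries, include the concepts of all its members in $\Gamma$, and require the criterion to fail for each. ∎

## B Proofs for Section 3.3

Let $r\in\Sigma$ be a role name. Here and in Appendix C, all other names used in the reductions lie outside $\Sigma$. We add $O_\sigma\sqsubseteq\bot$ for each $\sigma\in\Sigma\setminus\{r\}$, so that only $r$ matters for bisimilarity. All models that we construct have blank and non-blank elements. By Lemma 3 we may therefore use negation. Declaring a name $X$ *rigid* means adding $\overline X\sqsubseteq X$.

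A *tiling system* consists of a finite set $\Theta$ and relations $\mathit{Hor},\mathit{Ver}\subseteq\Theta^2$. A *tiling for* $w=w_0\cdots w_{n-1}\in\Theta^+$ is a map $\tau$ from a grid to $\Theta$ such that horizontal neighbours are in $\mathit{Hor}$, vertical neighbours are in $\mathit{Ver}$, and $\tau(i,0)=w_i$ for $i<n$.

There is a tiling system for which it is 2NExpTime-hard to decide whether the torus $\mathbb Z_N\times\mathbb Z_N$ with $N=2^{2^n}$ has a tiling for $w$. This is Theorem 6.1.2 of Börger, Grädel, and Gurevich (1997), applied to a padded 2NExpTime-complete language. We reduce this problem to consistency. Put $M=2^{n+1}$, so that $N=2^{M/2}$ and $N^2=2^M$.

**Cells.** Define
$$\begin{aligned}Z_0&\equiv\neg\exists r.\top,& Z_{i+1}&\equiv\exists r.Z_i\sqcap\forall r.Z_i\quad(i\le n),\\ \mathsf{Adr}&\equiv\exists r.Z_{n+1}\sqcap\forall r.(Z_0\sqcup\dots\sqcup Z_{n+1}),&\mathsf{Cell}&\equiv\forall r.\mathsf{Adr},\\ \mathsf{Wrap}&\equiv\exists r.\mathsf{Cell}\sqcap\forall r.\mathsf{Cell}.\end{aligned}$$
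We call the instances of the last three concepts *addresses*, *cells*, and *wrappers*. The $Z_i$ are pairwise disjoint, and each is empty or a single granule.

Let $\mathsf{adr}$ be the number with bits $\exists r.Z_0,\dots,\exists r.Z_n$. Two addresses are bisimilar iff they have the same $\mathsf{adr}$. The *value* of a cell is the $M$-bit number whose bit $p$ is set iff some successor has $\mathsf{adr}=p$. Thus *two cells are indiscernible iff they have the same value*.

No address is a cell, since its successor in $Z_{n+1}$ is not an address. Consequently, no wrapper is a cell. We require each cell to satisfy exactly one of the rigid names $T_t$, $t\in\Theta$.

**Links.** Using one concept name per bit, introduce numbers $\mathsf{pos}$ and $\mathsf{clk}$ with $n+1$ bits, and $D$ and $E$ with $n+2$ bits. Comparisons and increments have the usual encodings of polynomial size. The name $\mathsf{Link}$ and the bits of $\mathsf{clk}$, $D$, and $E$ are rigid.

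We require that $\mathsf{pos}$ is unchanged along every $r$-edge, and that $\mathsf{clk}$ increases by one modulo $M$ along every $r$-edge between links. We also add
$$\mathsf{Link}\sqsubseteq\exists r.\mathsf{Link}\sqcap\exists r.\mathsf{Cell}\sqcap\exists r.\mathsf{Wrap}\sqcap\overline{(\mathsf{pos}=\mathsf{clk})}.$$

Let $\mathsf{Bit}=\exists r.(\mathsf{adr}=\mathsf{pos})$. At a cell, this concept reads bit $\mathsf{pos}$ of the value. Abbreviate
$$\alpha C=\forall r.(\mathsf{Cell}\to C),\qquad\beta C=\forall r.(\mathsf{Wrap}\to\forall r.C),\qquad\nu C=\forall r.(\mathsf{Link}\to C).$$
For each of the two triples $(\gamma,z,X)=(\nu\alpha,0,D)$ and $(\gamma,z,X)=(\beta,M/2,E)$, every link must satisfy $z\le X\le M$ and
$$\begin{aligned}(\mathsf{pos}<z)\sqcup(\mathsf{pos}>X)&\ \to\ (\alpha\mathsf{Bit}\sqcap\gamma\mathsf{Bit})\sqcup(\alpha\neg\mathsf{Bit}\sqcap\gamma\neg\mathsf{Bit}),\\ (z\le\mathsf{pos}<X)&\ \to\ \alpha\mathsf{Bit}\sqcap\gamma\neg\mathsf{Bit},\\ (\mathsf{pos}=X)&\ \to\ \alpha\neg\mathsf{Bit}\sqcap\gamma\mathsf{Bit}.\end{aligned}\tag{3}$$
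Taken over all positions, these conditions describe the addition of $2^z$ modulo $2^M$. The number $X$ is the first position from $z$ on that holds a zero, or $M$ if there is none.

Finally, let $\mathsf{Fit}(Q,\gamma,\gamma')$ be the disjunction of $\gamma T_t\sqcap\gamma'T_{t'}$ over $(t,t')\in Q$. Every link must satisfy
$$\begin{aligned}&\mathsf{Fit}(\mathit{Ver},\alpha,\beta),\\ &(D<M/2)\to\mathsf{Fit}(\mathit{Hor},\alpha,\nu\alpha),\\ &(D\ge M/2)\to\mathsf{Fit}(\mathit{Hor},\beta,\nu\alpha),\\ &(D=M)\to\nu^{i+1}\alpha T_{w_i}\qquad(i<n).\end{aligned}\tag{4}$$
The ABox is $\{\mathsf{Link}(a)\}$. The KB has size polynomial in $n$.

**From a $\Sigma$-model to a tiling.** In the quotient graph, choose a path $g_0,g_1,\dots$ of granules of links. For each $j$, choose a granule of cells that is a successor of $g_j$, and let $x_j$ be its value. Likewise, choose a granule of cells reached from $g_j$ through a granule of wrappers, and let $y_j$ be its value. By bisimilarity, every element of $g_j$ has corresponding paths into all these granules.

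Each $g_j$ contains an element whose $\mathsf{pos}$ is the clock value of $g_j$, and every $\mathsf{pos}$ that occurs in $g_j$ also occurs in $g_{j+1}$. So for $j\ge M$, all $M$ positions occur in $g_j$. Since $D$ and $E$ are constant on $g_j$, condition (3) gives
$$x_{j+1}\equiv x_j+1\quad\text{and}\quad y_j\equiv x_j+N\pmod{N^2}\qquad(j\ge M).$$
In particular, every value occurs as some $x_j$ with $j\ge M$.

Let $\tau(i,i')$ be the tile of the cells with value $i+Ni'$. It is well defined, because these cells form one granule and the tiles are rigid. Let $x_j=i+Ni'$ with $j\geq M$. The four lines of (4) give the following.

- The vertical condition holds at $(i,i')$.
- If $i<N-1$, then $D<M/2$, and the horizontal condition holds at $(i,i')$.
- If $i=N-1$, then $D\ge M/2$, and the horizontal condition holds between $(N-1,i'+1)$ and $(0,i'+1)$.
- If $x_j=N^2-1$, then $D=M$, and the cells with values $0,\dots,n-1$ carry $w$.

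So $\tau$ is a tiling for $w$.

**From a tiling to a $\Sigma$-model.** Take one node for each $Z_i$, one address for each number below $M$, one cell for each value, and one wrapper for each cell, with the evident edges. For $x\in\mathbb Z_{N^2}$, add a link $L_x$. Its successors are $L_{x+1}$, the cell $x$, and the wrapper of the cell $x+N$.

At $L_x$, set $\mathsf{clk}=x\bmod M$, which is consistent because $M$ divides $N^2$. Let $D$ and $E$ be the positions determined by $x$ as explained after (3). Elsewhere, set these three numbers to zero.

Now take $M$ disjoint copies of this structure, with $\mathsf{pos}=p$ throughout copy $p$. Interpret the defined names by their definitions, give each cell the tile that $\tau$ assigns to its value, and let $\rho$ be bisimilarity.

The links are exactly the elements that start an infinite path, so none of them is a cell or a wrapper. The only cell among the successors of $L_x$ has value $x$. Hence the granule of $L_x$ consists of its $M$ copies. This verifies the rigidity axioms and $\overline{(\mathsf{pos}=\mathsf{clk})}$. Condition (3) holds by the choice of $D$ and $E$, and (4) holds because $\tau$ is a tiling.

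**Proof of Theorem 7.** We have shown that consistency is 2NExpTime-hard. The KB is inconsistent iff $\mathsf{Link}\sqsubseteq\bot$ follows from its TBox, and also iff the query $\exists x.\bot(x)$ is certain.

To remove $\bot$ from the TBox produced by Lemma 3, we adapt a standard device (Baader, Brandt, and Lutz 2005). Replace $\bot$ by a fresh name $L$. Add $\overline L\sqsubseteq L$, and $\exists s.L\sqsubseteq L$ for each role name $s$ of the TBox or of $\Sigma$. In a $\Sigma$-model, the complement of $L$ is closed under these roles and under $\rho$. Restricting to it therefore preserves bisimilarity and the concepts of the TBox. Hence $\mathsf{Link}\sqsubseteq L$ follows from the new TBox iff the original KB is inconsistent.

For data complexity, take the axiom $\top\sqsubseteq A_1\sqcup A_2\sqcup A_3$ and the axioms $A_i\sqcap\exists s.A_i\sqsubseteq\bot$, where $s\notin\Sigma$. An ABox of $s$-assertions is consistent with them iff it is 3-colourable. Adding a separate $r$-edge to a model makes Lemma 3 applicable. ∎

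## C Proofs for Section 3.4

There is a fixed tiling system for which it is undecidable whether $\mathbb N\times\mathbb N$ has a tiling for a given word $w$. It results from the usual encoding of configurations by rows (Börger, Grädel, and Gurevich 1997), applied to a universal Turing machine with no tile for the halting state. The word spells the initial configuration and ends with a blank tile whose only right neighbour is itself.

Let $\mathcal T$ be obtained by Lemma 3 from the following axioms, where $t,t'\in\Theta$:
$$\begin{aligned}&\overline{\mathsf{Pt}}\sqsubseteq\mathsf{Pt},\qquad\mathsf{No}\equiv\neg\mathsf{Yes},\qquad T_t\sqsubseteq\forall r.(\mathsf{Own}\to\mathsf{Own}_t),&&(5)\\ &\mathsf{Pt}\sqsubseteq\exists r.\mathsf{Pt}\sqcap\exists r.\mathsf{Own}\sqcap\overline{\mathsf{First}}\sqcap\textstyle\bigsqcup_tT_t,&&(6)\\ &\mathsf{First}\sqsubseteq\forall r.(\mathsf{Own}\to\mathsf{Start})\sqcap\forall r.\forall r.(\overline{\mathsf{Start}}\to\mathsf{Yes}),&&(7)\\ &T_t\sqcap\exists r.T_{t'}\sqsubseteq\bot\quad\text{for }(t,t')\notin\mathit{Hor},&&(8)\\ &T_t\sqcap\exists r.\exists r.(\mathsf{Yes}\sqcap\overline{\mathsf{Own}_{t'}})\sqsubseteq\bot\quad\text{for }(t,t')\notin\mathit{Ver}.&&(9)\end{aligned}$$
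Let $\Phi$ be the existential closure of
$$\begin{aligned}&r(x,u)\wedge\mathsf{Yes}(u)\wedge\rho(u,v)\wedge\mathsf{Own}(v)\wedge r(y,v)\\ {}\wedge{}&r(x,x')\wedge r(y,y')\\ {}\wedge{}&r(x',u')\wedge\mathsf{No}(u')\wedge\rho(u',v')\wedge\mathsf{Own}(v')\wedge r(y',v').\end{aligned}$$
The ABox $\mathcal A_w$ contains $\mathsf{First}(a_0)$, the assertions $\mathsf{Pt}(a_i)$ and $T_{w_i}(a_i)$ for $i<n$, and $r(a_i,a_{i+1})$ for $i<n-1$.

We show that $\Phi$ fails in some $\Sigma$-model of $(\mathcal T,\mathcal A_w)$ iff there is a tiling for $w$.

**From a countermodel to a tiling.** By (6), the path $a_0,\dots,a_{n-1}$ extends to an infinite $r$-path $e_{0,0},e_{1,0},\dots$ in $\mathsf{Pt}$. Let $g_k$ be the granule of $e_{k,0}$. For $j\ge1$, choose $e_{0,j}\in g_j$ in $\mathsf{First}$. By bisimilarity, it starts an $r$-path $e_{0,j},e_{1,j},\dots$ with $e_{i,j}\in g_{i+j}$. All these elements are in $\mathsf{Pt}$ by (5). Let $\tau(i,j)$ be a tile of $e_{i,j}$, choosing $w_i$ at $(i,0)$ for $i<n$. The horizontal condition follows from (8).

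Choose a successor $v_{i,j}$ of $e_{i,j+1}$ in $\mathsf{Own}$. The element $e_{i+1,j}$ lies in the same granule as $e_{i,j+1}$, so it has a successor $u_{i,j}$ that is indiscernible from $v_{i,j}$.

We claim that each $u_{i,j}$ is in $\mathsf{Yes}$. For $i=0$, this follows from (7), applied to $e_{0,j+1}$ and to $e_{0,j}$. If $u_{i,j}$ were in $\mathsf{Yes}$ and $u_{i+1,j}$ in $\mathsf{No}$, then
$$\begin{aligned}(x,y,u,v)&=(e_{i+1,j},\,e_{i,j+1},\,u_{i,j},\,v_{i,j}),\\ (x',y',u',v')&=(e_{i+2,j},\,e_{i+1,j+1},\,u_{i+1,j},\,v_{i+1,j})\end{aligned}$$
would be a match of $\Phi$. The claim follows by induction on $i$.

By (5), $v_{i,j}$ is in $\mathsf{Own}_{\tau(i,j+1)}$. The element $u_{i,j}$ is reached from $e_{i,j}$ in two steps, so (9) yields the vertical condition.

**From a tiling to a countermodel.** Fix an injection $\lambda$ from $\mathbb N^2$ into the positive even numbers. Take *points* $e_{i,j}$ for $i,j\in\mathbb N$, with $r$-edges from $e_{i,j}$ to $e_{i+1,j}$. For $0\le l\le i+j$, give $e_{i,j}$ a further successor $s_{i,j,l}$, called a *probe*. Attach to it a private $r$-path of length $\lambda(i+j,l)$. Let $a_i$ denote $e_{i,0}$, let $\rho$ be bisimilarity, and interpret the concept names as follows.

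- $\mathsf{Pt}$ contains all points, $\mathsf{First}$ the points $e_{0,j}$, and $T_t$ the points $e_{i,j}$ with $\tau(i,j)=t$.
- $\mathsf{Own}$ contains the probes $s_{i,j,j}$. Among them, $\mathsf{Start}$ contains those with $i=0$, and $\mathsf{Own}_t$ those with $\tau(i,j)=t$.
- $\mathsf{Yes}$ contains the probes $s_{i,j,j+1}$, and $\mathsf{No}$ contains all other elements.

Points with the same sum $i+j$ are bisimilar. Only points start infinite paths, so no point is bisimilar to a non-point. Two probes are bisimilar iff they agree on $i+j$ and on $l$. Thus (5), (6), (8), the first conjunct of (7), and the ABox hold.

An element reached from $e_{i,j}$ in two steps is a point, a probe of $e_{i+1,j}$, or the start of a path of odd length. Only in the second case can it be bisimilar to a probe. This gives the following fact.

> $(**)$ If $u$ is reached from $e_{i,j}$ in two steps and $u\sim s_{i',j',j'}$, then $u=s_{i+1,j,j'}$ and $i'+j'=i+j+1$.

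For $i=i'=0$ we get $j'=j+1$, so $u$ is in $\mathsf{Yes}$. This completes (7). In general, if such a $u$ is in $\mathsf{Yes}$, then $j'=j+1$ and $i'=i$. So (9) follows from the vertical condition on $\tau$.

Finally, suppose that $\Phi$ has a match. Its first line forces $x=e_{i,j}$ and $y=e_{i',j+1}$ for some $i,i',j$. Since $y'$ has a successor in $\mathsf{Own}$, it is the point $e_{i'+1,j+1}$, and $v'=s_{i'+1,j+1,j+1}$. By $(**)$, $u'=s_{i+1,j,j+1}$. This element is in $\mathsf{Yes}$, which contradicts $\mathsf{No}(u')$.

The model has blank and non-blank elements, so Lemma 3 turns it into a $\Sigma$-model of $(\mathcal T,\mathcal A_w)$ in which $\Phi$ fails. This proves Theorem 8. ∎
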